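# Wavelet Density Estimation with a Misspecified Dilation Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wavelet density estimator is built from an integer dilation matrix $M$, whereas the smoothness of the density is measured by an expansive matrix $A$ which need not agree with $M$. For strongly mixing lattice data, we determine the best exponent of the $L^2$ rate of linear and hard thresholding estimators over all orthonormal wavelet bases with dilation $M$. The answer is arithmetic. For Hölder densities, each eigenvalue of $M$ counts only through the geometric mean of the moduli of its Galois conjugates. An irreducible characteristic polynomial therefore permits the minimax exponent, however anisotropic $M$ is. Wavelets with an integrable scaling function cannot do this. We compute the exponent for every algebraic $A$, and show that $M$ costs nothing for any such $A$ exactly when its characteristic polynomial is irreducible and its two lowest coefficients are coprime.

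**Keywords:** Besov spaces; Density estimation; Dilation matrix; Hard thresholding; Subspace Theorem; Wavelet sets

**MSC 2020:** Primary: 62G07; 42C40. Secondary: 11J87; 62M40

This article asks how much accuracy is lost when a density is estimated with wavelets whose dilation matrix does not match its smoothness.

Krebs (2018) extends the wavelet estimators of Donoho et al. (1996) to random fields and to a general dilation matrix $M$. If smoothness is measured by $M$ itself, he recovers the classical rates. For a density on $\mathbb R^d$ which is Hölder continuous of order $r\le1$, his rate from $n$ observations is $n^{-\rho}$ with
$$\rho=\frac{r\ln\zeta_{\min}}{2r\ln\zeta_{\min}+d\ln\zeta_{\max}}.$$
Here $\zeta_{\min}$ and $\zeta_{\max}$ are the extreme moduli of the eigenvalues of $M$. Unless they are equal, $\rho$ is below the minimax exponent $r/(2r+d)$. Is such a loss forced by the matrix, or only by the choice of the wavelets?

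The opposite mismatch is better known. Standard dyadic wavelets are suboptimal for anisotropic smoothness along the coordinate axes, see Neumann (2000) and Autin et al. (2015). The known remedies give up the single dilation matrix. These authors, Temlyakov (2002) and Schäfer et al. (2021) dilate each coordinate separately, and Ammous et al. (2023) threshold the empirical characteristic function. Cheshmavar and Führ (2020) decide when two matrices generate the same Besov spaces. To our knowledge, the best rate over all wavelets with a given matrix has not been studied.

We show that this rate is governed by the short vectors of the lattices $(M^T)^j\mathbb Z^d$. For example, $M=\left(\begin{smallmatrix}3&1\\1&2\end{smallmatrix}\right)$ has a wavelet which attains the minimax exponent $1/4$ for Lipschitz densities, while no multiresolution analysis with a compactly supported scaling function gets beyond $0.144$. For the less eccentric matrix $\operatorname{diag}(3,2)$, no wavelets at all attain $1/4$. In the other direction, a single dyadic wavelet suffers no loss on the Besov classes of any integer matrix with irreducible characteristic polynomial.

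Several ideas come from earlier work. Our wavelets are obtained from wavelet sets, as in Dai et al. (1997) and Baggett et al. (1999). The lower bound uses the dimension function and its consistency equation, see also Bownik et al. (2001). Lattice points decide the existence of wavelet sets for non-expansive matrices in Ionascu and Wang (2006) and Bownik and Speegle (2021). Frolov (1976) uses norm forms to keep lattices out of thin boxes. Our scheduling lemma follows the idea of the protocol sequences of Massey and Mathys (1985).

Section 1 fixes the notation, Section 2 states the results and Section 3 evaluates them in examples. The proofs are in Section 4. Appendix A gives a moment inequality, and Appendix B controls the spatial decay of the wavelets.

## 1 Notation and Definitions

We introduce in turn the wavelets, the function classes, the data, the estimators and two indices of mismatch.

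Let $d\ge2$ and $\hat g(\xi)=\int g(x)e^{-2\pi ix\cdot\xi}dx$. The spectrum of $g$ is the support of $\hat g$. We write $|X|$ for the Lebesgue measure of a set and $|A|$ for the absolute determinant of a matrix. A real matrix is *expansive* if all its eigenvalues have modulus greater than one. A *dilation matrix* is an expansive integer matrix. Throughout, $M$ is a dilation matrix, $G=M^T$ and $m=|M|$.

**Definition 1.1.** A *wavelet system* is a finite set $\Psi$ of real or complex functions such that
$$\psi_{j,\gamma}=m^{j/2}\psi(M^j\cdot-\gamma),\qquad \psi\in\Psi,\ j\in\mathbb Z,\ \gamma\in\mathbb Z^d,$$
is an orthonormal basis of $L^2(\mathbb R^d)$. It has the *scaling function* $\Phi$ if the integer translates of $\Phi$ are an orthonormal basis of the closed span of the levels $j<0$. We write $T_jg=(\langle g,\psi_{j,\gamma}\rangle)_{\psi,\gamma}$.

For an expansive matrix $A$ put $P_k=(A^T)^k[-1,1]^d$, $k\in\mathbb Z$. There are $C,c>0$ with
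$$P_k\subseteq Ce^{-cl}P_{k+l}\qquad(l\ge0).\tag{1.1}$$
Fix an integer $\kappa$ such that $2P_k\subseteq P_{k+l}$ for all $l\ge\kappa$.

**Definition 1.2.** Let $s>0$ and $p,q\in[1,\infty]$. The norm of $f$ in $B^s_{p,q}(A)$ is the infimum of $\|(|A|^{ks}\|f_k\|_p)_k\|_{\ell^q}$ over all decompositions $f=\sum_{k\ge0}f_k$ in which $f_k$ has spectrum in $P_k$. The class $F=F^A_{s,p,q}(K)$ consists of the densities supported in $[-1,1]^d$ with norm at most $K$.

These are the anisotropic Besov spaces of Bownik (2005), with $s$ normalized as in Krebs (2018). The Hölder–Zygmund space of order $r$ is $B^{r/d}_{\infty,\infty}(2I)$. We fix a smooth density $\chi$, supported in $[-1,1]^d$ and positive on $[-\frac12,\frac12]^d$, and assume that $K$ is at least twice its norm.

We observe a random field $\{Z(\mathbf t):\mathbf t\in\mathbb Z^N\}$ on a set $I_n$ of $n$ sites. Let $\alpha(k)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over events generated by two sets of sites at distance at least $k$.

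**Condition 1.3.** All $Z(\mathbf t)$ have the density $f$, and $\alpha(k)\le c_0e^{-c_1k}$ for fixed $c_0,c_1>0$.

Neither stationarity nor joint densities are required. Put $\upsilon_{\psi,j,\gamma}=\langle f,\psi_{j,\gamma}\rangle$ and $\hat\upsilon_{\psi,j,\gamma}=n^{-1}\sum_{\mathbf t\in I_n}\overline{\psi_{j,\gamma}(Z(\mathbf t))}$. Given deterministic thresholds $\lambda_{\psi,j}=\lambda_{\psi,j}(n)\in[0,\infty]$, define
$$\tilde f_n=\sum_{\psi,j,\gamma}\hat\upsilon_{\psi,j,\gamma}\,\mathbb 1\{|\hat\upsilon_{\psi,j,\gamma}|>\lambda_{\psi,j}\}\,\psi_{j,\gamma}.\tag{1.2}$$
The squared loss is the sum of the squared coefficient errors. Thresholds equal to $0$ below a level $j_0$ and to $\infty$ from a level $j_1$ on give the hard thresholding estimator of Krebs (2018). The case $j_0=j_1$ gives his linear estimator.

The *exponent* $\rho(\Psi,F)$ is the supremum of all $\rho$ for which some thresholds yield $\mathbb E\|\tilde f_n-f\|_2^2=O(n^{-2\rho})$, uniformly over the fields which satisfy Condition 1.3 with $f\in F$.

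**Definition 1.4.** Let
$$k(j)=\max\{k:P_k\cap G^j\mathbb Z^d=\{0\}\},\qquad k^\circ(j)=\max\{k:P_k\subseteq G^j[-1,1]^d\}.$$
The *arithmetic* and the *geometric efficiency* of $M$ for $A$ are
$$\eta(M,A)=\liminf_{j\to\infty}\frac{k(j)\ln|A|}{j\ln m},\qquad \eta^\circ(M,A)=\liminf_{j\to\infty}\frac{k^\circ(j)\ln|A|}{j\ln m}.$$

Minkowski's theorem gives $|A|^{k(j)}\le m^j$. Together with (1.1), this shows $0<\eta^\circ\le\eta\le1$.

## 2 Linear and hard thresholded estimation with a misspecified matrix

The first result says that the mismatch multiplies the smoothness by $\eta$.

**Theorem 2.1 (Best rate for a given matrix).** *Let $A$ be expansive and $F=F^A_{s,p,q}(K)$.*

1. *Every wavelet system satisfies $\rho(\Psi,F)\le\eta s/(2\eta s+1)$. If $\Psi$ has an integrable scaling function, this holds with $\eta^\circ$ in place of $\eta$.*
2. *If $\eta s>1/p$, then*
$$\sup_\Psi\rho(\Psi,F)=\frac{\eta s}{2\eta s+1}.$$
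*The supremum may be restricted to systems contained in $\bigcap_{t>1}L^t$.*

For $\eta=1$ we obtain $s/(2s+1)$ under the condition $s>1/p$, just as Krebs (2018, Theorem 2.4) does for a correctly specified matrix. The range $p<2$, where thresholding is needed, is included. In the proof of part 2, the number of generators grows as the supremum is approached. This is unnecessary when the matrices commute.

**Theorem 2.2 (One wavelet suffices).** *Let $\mathcal A$ be a countable set of expansive matrices which commute with $M$. There is a function $\psi\in\bigcap_{t>1}L^t$ such that $\{\psi\}$ is a wavelet system and*
$$\rho\big(\{\psi\},F^A_{s,p,q}(K)\big)=\frac{\eta(M,A)s}{2\eta(M,A)s+1}$$
*for all $A\in\mathcal A$ and all $s,p,q$ with $\eta(M,A)s>1/p$.*

For a dilation matrix, let $\nu_{\min}$ and $\nu_{\max}$ be the extreme values of $|Q(0)|^{1/\deg Q}$, where $Q$ runs through the monic irreducible factors over $\mathbb Q$ of its characteristic polynomial. Then $\zeta_{\min}\le\nu_{\min}\le\nu_{\max}\le\zeta_{\max}$. We can now answer the opening question.

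**Corollary 2.3 (Hölder densities).** *For the Hölder–Zygmund class of order $r>0$, the best exponent is*
$$\frac{r\ln\nu_{\min}(M)}{2r\ln\nu_{\min}(M)+\ln m},$$
*and one wavelet attains it for all $r$. It equals $r/(2r+d)$ if and only if $\nu_{\min}(M)=\nu_{\max}(M)$. With an integrable scaling function, the exponent is at most the same expression with $\zeta_{\min}$ in place of $\nu_{\min}$.*

**Corollary 2.4 (Dyadic wavelets).** *For every dilation matrix $A$,*
$$\eta(2I,A)=\frac{\ln|A|}{d\ln\nu_{\max}(A)},\qquad \eta^\circ(2I,A)=\frac{\ln|A|}{d\ln\zeta_{\max}(A)}.$$
*In particular, one dyadic wavelet has the exponent $s/(2s+1)$ on $F^A_{s,p,q}(K)$ for all $s>1/p$ and all dilation matrices $A$ with irreducible characteristic polynomial.*

Next we consider general pairs. A subspace $U\subseteq\mathbb R^d$ is *rational* if it is spanned by integer vectors. For rational $U\neq\{0\}$ put
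$$v(U)=\lim_{k\to\infty}\frac{\ln\operatorname{vol}_U(U\cap P_k)}{k\ln|A|},\qquad w(U)=\lim_{j\to\infty}\frac{\ln[U\cap\mathbb Z^d:U\cap G^j\mathbb Z^d]}{j\ln m}.$$

**Theorem 2.5 (Value of the efficiency).** *If $A$ has algebraic entries, these limits exist and take finitely many values, and $\eta(M,A)=\min_Uw(U)/v(U)$.*

This is a consequence of the Subspace Theorem, in the spirit of Faltings and Wüstholz (1994). It identifies the matrices which are never a bad choice.

**Theorem 2.6 (Matrices without loss).** *Let $x^d+\dots+a_1x+a_0$ be the characteristic polynomial of $M$. The following are equivalent.*

1. *$\eta(M,A)=1$ for every dilation matrix $A$.*
2. *$\eta(M,A)=1$ for every expansive $A$ with algebraic entries.*
3. *The polynomial is irreducible over $\mathbb Q$ and $\gcd(a_0,a_1)=1$.*

All these results concern exponents, so factors $n^{o(1)}$ are not determined. The lower bounds apply to (1.2), whose thresholds do not depend on $\gamma$. For matrices which do not commute, our wavelets depend on $A$, and we do not know whether the supremum in Theorem 2.1 is attained.

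## 3 Examples

The table lists exponents for Lipschitz densities in the plane, where the minimax exponent is $1/4$. Corollary 2.3 applies because the Lipschitz space lies between the Besov spaces with $q=1$ and $q=\infty$, and the exponents do not depend on $q$.

| $M$ | Characteristic polynomial | Krebs (2018) | Bound with an integrable scaling function | Best wavelet |
|---|---|---|---|---|
| $\left(\begin{smallmatrix}3&0\\0&2\end{smallmatrix}\right)$ | $(x-2)(x-3)$ | 0.193 | 0.218 | 0.218 |
| $\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$ | $(x-2)(x-4)$ | 0.167 | 0.200 | 0.200 |
| $\left(\begin{smallmatrix}3&1\\1&2\end{smallmatrix}\right)$ | $x^2-5x+5$ | 0.101 | 0.143 | 0.250 |
| $\left(\begin{smallmatrix}4&1\\1&2\end{smallmatrix}\right)$ | $x^2-6x+7$ | 0.118 | 0.161 | 0.250 |

The last matrix satisfies the conditions of Theorem 2.6, and so does $\left(\begin{smallmatrix}2&-1\\1&2\end{smallmatrix}\right)$. The dyadic matrix and the quincunx matrix $\left(\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right)$ do not. The companion matrix of $x^d+x+3$ is an example in every dimension: all roots lie outside the closed unit disc and the constant term is prime, so the polynomial is irreducible.

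Finally, let $d=2$ and $M=2I$. Suppose that $A^T$ has eigenvalues $\zeta_1>\zeta_2>1$ and the eigenvector $(1,\vartheta)$ for $\zeta_1$, where $\vartheta$ has irrationality exponent $\mu\in[2,\infty]$. Put $a=\ln\zeta_1/\ln|A|$, $V=|A|^k$ and $2^j=V^y$, with $1-a<y<a$. Up to constants, a nonzero point of $P_k\cap2^j\mathbb Z^2$ is an integer solution of
$$0<|z_1|\le V^{a-y},\qquad |z_2-\vartheta z_1|\le V^{1-a-y}.$$
Solutions exist for arbitrarily large $V$ if $(y+a-1)/(a-y)<\mu-1$, and they do not if the inequality is reversed. Hence
$$\eta(2I,A)=\Big(2a-\frac{4a-2}{\mu}\Big)^{-1}.$$
So the best dyadic wavelet loses nothing exactly when $\mu=2$.

## 4 Proofs of the theorems in Section 2

Positive constants $C,c$ may change from line to line. Relations between sets are understood up to null sets.

We use one elementary fact twice. By (1.1), $P_l$ contains a ball of radius $ce^{cl}$. A Littlewood–Paley decomposition therefore writes any $\varphi\in C_c^\infty$ as
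$$\varphi=\sum_{l\ge0}\varphi_l,\qquad \|\varphi_l\|_1+\|\varphi_l\|_\infty=O(|A|^{-Rl})\ \text{ for every }R,\tag{4.1}$$
where $\varphi_l$ has spectrum in $P_l$. If $h$ has spectrum in $P_k$, then $\varphi_lh$ has spectrum in $P_{\max(k,l)+\kappa}$.

We begin with the lower bound. Let $\Psi$ have $L$ elements and put
$$\sigma(\xi)=\sum_{\psi}\sum_{i\ge1}|\hat\psi(G^i\xi)|^2,\qquad D(\xi)=\sum_{z\in\mathbb Z^d}\sigma(\xi+z).$$
We use the standard identities
$$\sum_z|\hat\psi(\xi+z)|^2=1,\qquad\sum_\psi\sum_{i\in\mathbb Z}|\hat\psi(G^i\xi)|^2=1\quad\text{a.e.},$$
and $\sigma=|\hat\Phi|^2$ if there is a scaling function, see Bownik and Rzeszotnik (2003). In particular, $|\hat\psi|\le1$, $\sigma\le1$ and
$$|\langle g,\psi_{i,\gamma}\rangle|\le m^{-i/2}\|\hat g\|_1.\tag{4.2}$$

**Lemma 4.1.** *Let $\theta>\eta$, or let $\theta>\eta^\circ$ and let $\Psi$ have an integrable scaling function. Put $k=\lceil\theta j\ln m/\ln|A|\rceil$. For infinitely many $j$ there is a $\xi\in P_k$ such that $g_\xi(x)=\chi(x)e^{2\pi i\xi\cdot x}$ satisfies*
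$$\sum_{i\ge j}\|T_ig_\xi\|_{\ell^2}^2\ge\tfrac12\|\chi\|_2^2.$$

*Proof.* Periodization and Parseval's identity give
$$\|T_ig_\xi\|_{\ell^2}^2=\sum_{\psi}\sum_{z\in\mathbb Z^d}\int\hat g_\xi(\omega)\,\overline{\hat g_\xi(\omega+G^iz)}\;\overline{\hat\psi(G^{-i}\omega)}\,\hat\psi(G^{-i}\omega+z)\,d\omega.$$
A term with $z\ne0$ is at most $\int|\hat\chi(\omega)\hat\chi(\omega+G^iz)|d\omega$ in modulus, which decreases rapidly in $|G^iz|$. Hence, uniformly in $\xi$,
$$\sum_{i\ge j}\|T_ig_\xi\|_{\ell^2}^2=\int|\hat\chi(\omega)|^2\big(1-\sigma(G^{-j}(\xi+\omega))\big)\,d\omega+o(1).\tag{4.3}$$

Let $\theta>\eta$. Then $k-k(j)\ge cj$ for infinitely many $j$. The set $P_{k(j)+1}$ contains a nonzero point of $G^j\mathbb Z^d$. By (1.1), $\Lambda=P_k\cap G^j\mathbb Z^d$ contains at least $ce^{cj}$ multiples of this point.

Summing $\sigma(\xi)=\sum_\psi|\hat\psi(G\xi)|^2+\sigma(G\xi)$ over integer translates gives $D(\xi)\le L+D(G\xi)$. Moreover, $D$ is periodic with mean $\int\sigma=L/(m-1)$, and $P_k\supseteq[-1,1]^d$ for large $k$. Therefore
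$$\#\Lambda\int_{2P_k}\sigma(G^{-j}\xi)\,d\xi\le\int_{3P_k}D(G^{-j}\xi)\,d\xi\le\int_{3P_k}(jL+D(\xi))\,d\xi\le Cj|P_k|.$$
Now average (4.3) over $\xi\in P_k$ and restrict the integral to $\omega\in P_k$. Since $j/\#\Lambda\to0$, the average is at least $\|\chi\|_2^2-o(1)$.

Let instead $\theta>\eta^\circ$. By (1.1) there are $\xi\in P_k$ with $|G^{-j}\xi|\to\infty$ along a sequence of $j$. If $\Phi$ is integrable, $\sigma$ vanishes at infinity, and dominated convergence in (4.3) gives the claim. ∎

*Proof of Theorem 2.1(1).* Let $\theta$ be as in Lemma 4.1. Suppose that the risk for independent samples is at most $Cn^{-2\rho}$ for all $n$, where $\theta s/(2\theta s+1)<\rho<1/2$. It suffices to derive a contradiction.

First we show that the thresholds on fine levels cannot be small. For large $i$, at least $cm^i$ indices $\gamma$ satisfy $M^{-i}\gamma\in[-\frac14,\frac14]^d$. For these, $\int|\psi_{i,\gamma}|^2\chi\ge c$. By (4.2), there is thus a $c_*>0$ such that $\hat\upsilon_{\psi,i,\gamma}$ has standard deviation at least $2c_*/\sqrt n$ under $\chi$. Thresholding moves a coefficient by at most $\lambda_{\psi,i}$. So $\lambda_{\psi,i}\le c_*/\sqrt n$ forces a risk of at least $cm^i/n$.

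Consequently, if $j$ is large and $n^{1-2\rho}/m^j$ is small enough, all thresholds on the levels $i\ge j$ exceed $c_*/\sqrt n$. Whether it is kept or not, a coefficient $\upsilon$ on these levels then has
$$\text{error at least }|\upsilon|\quad\text{whenever }|\upsilon|\le c_*/(2\sqrt n).\tag{4.4}$$

Take $j$ and $\xi$ from Lemma 4.1. For one of the functions $h(x)=\cos2\pi\xi\cdot x$ and $h(x)=\sin2\pi\xi\cdot x$, the function $g=\chi\,(h-\int\chi h)$ satisfies $\sum_{i\ge j}\|T_ig\|^2_{\ell^2}\ge c$ if $j$ is large. Here we use that $\sum_{i\ge j}\|T_i\chi\|^2_{\ell^2}\to0$. By (4.1), $g$ has Besov norm $O(m^{\theta sj})$. Hence $f_\pm=\chi\pm ag\in F$ for $a=cm^{-\theta sj}$.

Let $n$ be the largest power of $4$ with $2\|\hat\chi\|_1\,a\,m^{-j/2}\le c_*/(4\sqrt n)$. By (4.2), all coefficients of $ag$ on the levels $i\ge j$ are at most $c_*/(4\sqrt n)$ in modulus. Moreover, $n\asymp m^{j(1+2\theta s)}$, so that
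$$n^{1-2\rho}=o(m^j),\qquad n^{-2\rho}=o(a^2).$$

Apply (4.4) to $\chi$ with the sample sizes $n'=1,4,\dots,n$. On the levels $i\ge j$, at most $C(n')^{1-2\rho}$ coefficients of $\chi$ have modulus in $(c_*/(4\sqrt{n'}),c_*/(2\sqrt{n'})]$. Only boundedly many exceed $c_*/2$. Thus $o(m^j)$ of them exceed $c_*/(4\sqrt n)$, and by (4.2) their indices carry $o(1)$ of the squared norm of $g$.

At all other indices on these levels, (4.4) applies to both $f_+$ and $f_-$. By the parallelogram identity, the two risks add up to at least $ca^2$. This contradicts $n^{-2\rho}=o(a^2)$. ∎

We turn to the construction of the wavelets. A set *packs* if no two of its points are congruent modulo $\mathbb Z^d$, and it *tiles* if in addition it has measure one. A set $X$ is *wandering* if the sets $G^iX$, $i\in\mathbb Z$, are disjoint. Put $X^\downarrow=\bigcup_{i\ge0}G^{-i}X$, so that $|X^\downarrow|\le2|X|$. For $|X|<\infty$ put
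$$\check X(x)=\int_Xe^{2\pi ix\cdot\xi}d\xi,\qquad [X]_t=\sup_x\Big(\sum_{\gamma\in\mathbb Z^d}|\check X(x+\gamma)|^t\Big)^{1/t}.$$
We call $X$ *tame* if $[X]_t<\infty$ for all $t>1$. Appendix B collects the rules for tame sets and for their quantitative version, moderate sequences.

A *scaling set of order $L$* is a tame set $S$ such that $S$ contains a neighbourhood of $0$, $G^{-1}S\subseteq S$, and $S\setminus G^{-1}S$ is the disjoint union of tame sets $W_1,\dots,W_L$ which tile. The sets $G^jW_l$ then partition $\mathbb R^d$. Hence $\{\check W_1,\dots,\check W_L\}$ is a wavelet system in $\bigcap_{t>1}L^t$, and its level $j$ lives on the frequencies in $G^jS\setminus G^{j-1}S$.

**Lemma 4.2 (Completion).** *If $S$ has these properties except that the $W_l$ only pack, then $S$ is contained in a scaling set of order $L$.*

*Proof.* At step $\nu=1,2,\dots$ take $l\equiv\nu\pmod L$ and put
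$$X=z+\big([0,1)^d\setminus(W_l+\mathbb Z^d)\big),\qquad z\in\mathbb Z^d.$$
Then $W_l\cup X$ tiles. For large $|z|$ the set $X$ is wandering, because $G^{-1}$ is a strict contraction in some norm.

Replace $S$ by $S\cup X^\downarrow$. Remove $G^{-1}X^\downarrow$ from every $W_{l'}$, and add $X\setminus S$ to $W_l$, where $S$ denotes the old set. The hypotheses of the lemma are preserved.

Call $X\cap S$ and the sets $W_{l'}\cap G^{-1}X^\downarrow$ the defects of this step. By (B.1) and (B.2), their norms $[\,\cdot\,]_u$ are bounded independently of $z$, for each $u>1$. Their measures tend to zero as $|z|\to\infty$, since $|S\cap G^{-i}X|$ is at most $m^{-i}$ and tends to zero for each $i$. By (B.3) we can choose $z$ such that every defect has measure and norm $[\,\cdot\,]_{1+1/\nu}$ at most $2^{-\nu}$.

Modulo $\mathbb Z^d$, the set $X$ of step $\nu+L$ is a disjoint union of defects from the steps $\nu,\dots,\nu+L-1$. By (B.1) it satisfies $|X|+[X]_t\le C_t2^{-\nu}$ for each $t>1$ and large $\nu$. So the changes of the indicator functions of $S$ and the $W_l$ are summable in $L^1$ and in every norm $[\,\cdot\,]_t$. The limits are tame, and the limiting sets $W_l$ tile. ∎

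**Lemma 4.3 (Scheduling).** *There are sets of integers $H_r\subseteq[0,r^6)$, $r\ge2$, with the following property. If, for each $2\le r'<r$, the elements of $O_{r'}\subseteq\mathbb Z$ are more than $(r')^{25}$ apart, then*
$$H_r\not\subseteq\bigcup_{2\le r'<r}(O_{r'}+H_{r'}).$$

*Proof.* Choose integers $g_r\in[1,2r^4]$ successively, such that for $1\le i<r$ the number $ig_r$ has distance at least $2r$ from $0$ and from all $i'g_{r'}$ with $1\le i'<r'<r$. This is possible because fewer than $r\cdot(r^2/2)\cdot4r$ values are excluded. Let $H_r$ be the union of the $r$ blocks $\{ig_r,\dots,ig_r+r-1\}$, $0\le i<r$. Then a translate of $H_{r'}$, $r'<r$, meets at most one block of $H_r$.

If $(r')^4>r$, then $2r^6<(r')^{25}$, so at most one translate $o+H_{r'}$ with $o\in O_{r'}$ meets $H_r$. Hence some block is met by none of these $r'$. If $(r')^4\le r$, this block meets at most $2+r(r')^{-25}$ translates, each with $(r')^2$ elements. Together these cover at most
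$$2(r^{1/4}-1)r^{1/2}+r\sum_{r'\ge2}(r')^{-23}<r$$
of its $r$ points. ∎

For $0<\varepsilon<\eta$, let $\Omega_j$ be the union of all $P_k$ with $k\ge0$ and $|A|^k\le m^{(\eta-\varepsilon)j}$.

**Proposition 4.4.**

1. *For given $A$, $\varepsilon$ and $R$, there is a scaling set with $|\Omega_j\setminus G^{j-1}S|\le m^{-Rj}$ for large $j$.*
2. *For $\mathcal A$ as in Theorem 2.2, there is a scaling set of order one such that, for each $A\in\mathcal A$ and each $\varepsilon$, $\Omega_j\subseteq G^{j-1}S$ for large $j$.*

*Proof.* In both parts we choose parallelepipeds $E_r=G^{-j_r}P_{k_r}$ which pack, and put $C_r=E_r^\downarrow\setminus G^{-1}E_r^\downarrow$. Then $C_r\subseteq E_r$ is wandering and $C_r^\downarrow=E_r^\downarrow$. By Lemma B.1, the sequences $(E_r)$ and $(C_r)$ are moderate.

(1) Let $\delta=\varepsilon/3$ and $j_r=\lceil(1+\delta)^r\rceil$. Let $k_r$ be maximal with $|A|^{k_r}\le m^{(\eta-\delta)j_r}$. We use only indices $r$ beyond which $k_r\le k(j_r)-\kappa$. Then $E_r$ packs and $|E_r|\le2^dm^{-\delta j_r}$. For an integer $L$, to be chosen below, put
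$$Y_r=C_r\setminus\bigcup_{i\ge1}(E_{r+iL}+\mathbb Z^d),\qquad Y^{(l)}=\bigcup_{r\equiv l\ (\mathrm{mod}\ L)}Y_r,\qquad S'=\bigcup_rY_r^\downarrow.$$
Each $Y^{(l)}$ packs.

If only indices $r,\,r+iL\le\nu$ are admitted in these definitions, we obtain moderate sequences in $\nu$. Passing from $\nu-1$ to $\nu$ changes them by measure at most $2\nu|E_\nu|$, because each $C_r$ packs. By Lemma B.2, $Y^{(l)}$ and $S'$ are tame.

Let $E_0=[-\frac13,\frac13]^d$ and $S=S'\cup E_0^\downarrow$. Then $S\setminus G^{-1}S\subseteq E_0\cup\bigcup_lY^{(l)}$, so this set splits into $L+1$ tame sets which pack. Enlarge $S$ by Lemma 4.2. We have
$$|E_r\setminus S|\le2|C_r\setminus Y_r|\le Cm^{-\delta j_{r+L}}.$$
For large $j$, choose $r$ with $j_r<j\le j_{r+1}$. Since $(\eta-3\delta)(1+\delta)\le\eta-2\delta$, we have $\Omega_j\subseteq P_{k_r}$. Therefore
$$|\Omega_j\setminus G^{j-1}S|\le m^{j_r}|E_r\setminus S|\le m^{-Rj}$$
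for large $j$, provided $\delta(1+\delta)^{L-1}>R+1$.

(2) List $\mathcal A$ as $A_0,A_1,\dots$, with repetitions if necessary. To $r\ge2$ assign the matrix $A_i$, where $2^i$ is the largest power of two dividing $r$. Let $j_r=\lceil e^{\sqrt r}\rceil$, and let $k_r\in\mathbb Z$ be maximal such that
$$\bigcup_{0\le h\le2r^{25}}G^hE_r\ \text{ packs},\qquad |E_r|\le\exp(-\sqrt{j_r}).\tag{4.5}$$

Fix $A\in\mathcal A$. Since $A$ commutes with $M$, we have $G^hP_k\subseteq\|G\|_\infty^hP_k$. By (1.1), therefore, $k_r\ge k(j_r)-C(r^{25}+\sqrt{j_r})$ for the indices assigned to $A$. These indices contain an arithmetic progression, along which the ratios of consecutive $j_r$ tend to one. Thus, for large $j$, we have $\Omega_j\subseteq G^{j_r}E_r$ for some $r$ with $j_r<j$. It remains to find a scaling set of order one which contains every $E_r$.

We move the points of $C_r$ outwards along their orbits until they avoid the earlier sets. Put $\Gamma_r=\bigcup_{h\in H_r}G^hC_r+\mathbb Z^d$. Fix $\xi$ and $r'$. If $h\ge0$ and $G^h\xi\in\Gamma_{r'}$, write $G^h\xi\equiv G^uy$ modulo $\mathbb Z^d$, with $u\in H_{r'}$ and $y\in C_{r'}$. Call $o=h-u$ the offset of $h$.

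Suppose that $h<h'$ have offsets with $|o-o'|\le(r')^{25}$. Then $G^{h'-o}y\equiv G^{u'}y'$, and both exponents lie in $[0,2(r')^{25}]$. By (4.5) the two points are equal. As $C_{r'}$ is wandering, $h'-o=u'$, that is, $o=o'$. So distinct offsets are more than $(r')^{25}$ apart.

By Lemma 4.3, each $\xi\in C_r$ has a smallest $h(\xi)\in H_r$ with $G^{h(\xi)}\xi\notin\bigcup_{r'<r}\Gamma_{r'}$. Put
$$Y_r=\{G^{h(\xi)}\xi:\xi\in C_r\},\qquad S=\bigcup_rY_r^\downarrow.$$
Each $Y_r$ is wandering, packs, lies in $\Gamma_r$ and avoids all earlier $\Gamma_{r'}$. Hence $\bigcup_rY_r$ packs, and so does its subset $S\setminus G^{-1}S$. Also $S\supseteq C_r^\downarrow\supseteq E_r$.

The set $\{\xi\in C_r:h(\xi)=h\}$ is a Boolean combination of $C_r$ and at most $r^3$ periodic sets $G^{-h'}\Gamma_{r'}$. So $(Y_r)$ and the partial unions of the $Y_r^\downarrow$ are moderate. Since $|Y_r^\downarrow|\le2m^{r^6}|E_r|$, Lemma B.2 shows that $S$ is tame. Apply Lemma 4.2. ∎

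*Proof of Theorems 2.1(2) and 2.2.* Let $f\in F$. As $s>1/p$, Nikolskii's inequality $\|f_k\|_\infty\le C|A|^{k/p}\|f_k\|_p$ gives $\|f\|_\infty\le C$. Multiply the decomposition of $f$ by (4.1), with $\varphi=1$ on $[-1,1]^d$, and group the products by $\max(k,l)$. By Hölder's inequality, this yields a decomposition with
$$\|f_k\|_a\le C|A|^{-ks}\qquad\text{for }a=1\text{ and for }a=p_0:=\min(p,2).$$

Take the wavelet system of a scaling set from Proposition 4.4. By tameness, $T_0$ maps $L^1$ boundedly to $\ell^t$ for every $t>1$. It also maps $L^2$ to $\ell^2$. Interpolation and scaling give
$$\|T_jg\|_{\ell^b}\le Cm^{j(1/a-1/2)}\|g\|_a\qquad(1\le a<b\le2\ \text{ or }\ a=b=2).\tag{4.6}$$
Let $b=2$ if $p\ge2$. Otherwise choose $b\in(p,2)$ close to $p$.

For a large $j$, write $f=f'+f''$, where $f'$ collects the terms with $|A|^k\le m^{(\eta-\varepsilon)j}$. Then $\|f''\|_{p_0}\le Cm^{-j(\eta-\varepsilon)s}$. The function $f'$ has spectrum in $\Omega_j$, and $\|\widehat{f'}\|_\infty\le\|f'\|_1\le C$. Hence
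$$\|T_jf'\|_{\ell^2}\le Cm^{-Rj/2},\qquad\|T_jf'\|_{\ell^{(1+b)/2}}\le Cm^{j/2}.$$
If $R$ is large in terms of $b$ and $s$, Hölder's inequality gives $\|T_jf'\|_{\ell^b}\le Cm^{-js}$. Applying (4.6) to $f''$, we conclude that
$$\|T_jf\|_{\ell^b}\le Cm^{-j(\tau+1/2-1/b)},\qquad\tau=(\eta-\varepsilon)s-\frac1{p_0}+\frac1b.\tag{4.7}$$
Here $\tau$ can be made arbitrarily close to $\eta s$.

The rest follows the argument of Donoho et al. (1996). Take $m^{j_0}\asymp n^{1/(2\tau+1)}$, and use the threshold $0$ for $j<j_0$. By Lemma A.1, these levels contribute at most $C(\ln n)^{4N}m^{j_0}/n$ to the risk. If $p\ge2$, discard all other levels, at a cost of $Cm^{-2j_0\tau}$.

If $p<2$, choose $\varepsilon$ so small that $\tau>1/b$. Use $\lambda=n^{\varepsilon-1/2}$ for $m^{j_0}\le m^j\le n$, and discard the finer levels. By (4.7), discarding them costs $O(1/n)$. With $\Delta=\hat\upsilon-\upsilon$, we have
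$$|\hat\upsilon\mathbb 1\{|\hat\upsilon|>\lambda\}-\upsilon|^2\le3\lambda^{2-b}|\upsilon|^b+9|\Delta|^2\mathbb 1\{|\Delta|>\lambda/2\}.$$
By (4.7), the first terms sum to $O(n^{2\varepsilon-2\tau/(2\tau+1)})$. The second terms are at most $9(2/\lambda)^{2u-2}|\Delta|^{2u}$, and by Lemma A.1 they sum to $O(1/n)$ if $u$ is large.

Letting $\varepsilon\to0$ and $b\to p_0$ proves Theorem 2.1(2). The set in Proposition 4.4(2) works for all $A\in\mathcal A$, $\varepsilon$ and $R$ at once, which proves Theorem 2.2. ∎

It remains to compute the efficiencies.

*Proof of Corollaries 2.3 and 2.4.* Let $T$ be a dilation matrix. We claim that the shortest nonzero vectors of $T^j\mathbb Z^d$ and $T^{-j}\mathbb Z^d$ have lengths of order $\nu_{\min}^j$ and $\nu_{\max}^{-j}$.

Each irreducible factor $Q$ is the characteristic polynomial of $T$ on some invariant rational subspace. Minkowski's theorem in that subspace gives the upper bounds.

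For the lower bounds, choose a basis of $\mathbb Z^d$ in which $T$ is block upper triangular with irreducible diagonal blocks. Let $z'$ be the last nonzero block of an integer vector $z$, and let $T'$ be the corresponding diagonal block, of size $e$. The form
$$\mathcal N(x)=\det\big(x,T'x,\dots,(T')^{e-1}x\big)$$
has degree $e$, and irreducibility makes $\mathcal N(z')$ a nonzero integer. So for every $j\in\mathbb Z$,
$$|\det T'|^j\le|\mathcal N((T')^jz')|\le C|T^jz|^e.$$
This proves the claim.

Taking $T=G$ gives $\eta(M,2I)=d\ln\nu_{\min}/\ln m$, and taking $T=A^T$ gives $\eta(2I,A)$. The spectral radius formula gives $\eta^\circ(M,2I)=d\ln\zeta_{\min}/\ln m$ and the stated value of $\eta^\circ(2I,A)$. Apply Theorems 2.1 and 2.2, and note that $\nu_{\min}^d=m$ exactly when $\nu_{\min}=\nu_{\max}$. ∎

We use the following form of the Subspace Theorem, due to Schlickewei (1977); see also Bombieri and Gubler (2006, Chapter 7). Let $\mathcal S$ consist of $\infty$ and finitely many primes. For $\ell\in\mathcal S$, let $y_{\ell,1},\dots,y_{\ell,e}$ be independent linear forms in $e$ variables with algebraic coefficients in $\mathbb Q_\ell$, where $\mathbb Q_\infty=\mathbb R$. Then, for $\delta>0$, the solutions $x\in\mathbb Z^e$ of sufficiently large norm of
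$$\prod_{\ell\in\mathcal S}\prod_{i=1}^e|y_{\ell,i}(x)|_\ell\le|x|^{-\delta}$$
lie in finitely many proper rational subspaces. For $e=1$ this follows from the product formula.

*Proof of Theorem 2.5.* Let $\mathcal S$ consist of $\infty$ and the primes dividing $m$. At $\ell=\infty$ put $T=A^T$ and $\mathbb B=[-1,1]^d$. At a prime $\ell$ put $T=G$ and $\mathbb B=\mathbb Z_\ell^d$.

Let $F_t\subseteq\mathbb Q_\ell^d$ be the invariant subspace belonging to the eigenvalues of $T$ with absolute value at least $t$, and define $F_{>t}$ likewise. Conjugates over $\mathbb Q_\ell$ have equal absolute values, so these spaces are defined over the algebraic numbers in $\mathbb Q_\ell$.

For a rational subspace $U$ of dimension $e$, let $U_\ell$ be the $\mathbb Q_\ell$-span of $U\cap\mathbb Z^d$. Choose a basis $u_1,\dots,u_e$ of $U_\ell$, with algebraic entries, adapted to the flag $U_\ell\cap F_t$. Let $y_{\ell,i}$ be the coordinate forms, and let $t_{\ell,i}=\max\{t:u_i\in F_t\}$. These are the absolute values of $e$ of the eigenvalues, counted with multiplicity.

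The Jordan form gives $\|T^{-k}u_i\|\le t_{\ell,i}^{-k}e^{o(k)}$. The form $y_{\ell,i}$ extends to one which vanishes on $F_{>t_{\ell,i}}$, and it is therefore at most $t_{\ell,i}^ke^{o(k)}$ on $T^k\mathbb B$. Hence, with positive $o(k)$ terms,
$$\{|y_{\ell,i}|_\ell\le t_{\ell,i}^ke^{-o(k)}\ \forall i\}\subseteq U_\ell\cap T^k\mathbb B\subseteq\{|y_{\ell,i}|_\ell\le t_{\ell,i}^ke^{o(k)}\ \forall i\}.\tag{4.8}$$
The index of a sublattice is the product of its local indices. Taking Haar measures in (4.8), we obtain
$$v(U)\ln|A|=\sum_i\ln t_{\infty,i},\qquad w(U)\ln m=-\sum_{\ell\mid m}\sum_i\ln t_{\ell,i}.\tag{4.9}$$
So the limits exist and take finitely many values, and $0<v(U)\le1$.

If $\theta>w(U)/v(U)$ and $|A|^k\ge m^{\theta j}$, then for large $j$ Minkowski's theorem in $U$ gives a nonzero point of $P_k\cap G^j\mathbb Z^d$. Thus $\eta\le\min w/v$.

Suppose that $\eta<\theta<\min w/v$. For infinitely many $j$ there is then a nonzero $x_j\in P_k\cap G^j\mathbb Z^d$, where $k=k(j)+1$ and $|A|^k\le m^{\theta j}$. We have $|x_j|\to\infty$ and $|x_j|\le e^{Cj}$. Let $U$ be a rational subspace of least dimension which contains infinitely many $x_j$. For those $x_j$ and large $j$, (4.8) and (4.9) give
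$$\prod_{\ell\in\mathcal S}\prod_i|y_{\ell,i}(x_j)|_\ell\le m^{j(\theta v(U)-w(U))+o(j)}\le|x_j|^{-\delta}$$
with some $\delta>0$. The Subspace Theorem, applied in $U\cap\mathbb Z^d$, contradicts the minimality of $U$. ∎

*Proof of Theorem 2.6.* The function $w$ increases with $U$ and is at most one. We show that each statement is equivalent to
$$w(U)=1\quad\text{for every rational line }U.\tag{4.10}$$

Since $v\le1$, (4.10) implies (2), which implies (1). Conversely, extend a primitive vector of a rational line $U$ to a basis of $\mathbb Z^d$, and let $A^T$ be $\operatorname{diag}(a,2,\dots,2)$ in this basis. Then $v(U)\to1$ as the integer $a$ tends to infinity. So (1) implies (4.10).

For a prime $\ell\mid m$, the eigenvalues of $G$ have $\ell$-adic absolute values at most one, with product $|m|_\ell$. By (4.9), a line has $w(U)=1$ exactly when $t_{\ell,1}=|m|_\ell$ for every such $\ell$. This means that exactly one eigenvalue is not an $\ell$-adic unit, and that $U_\ell\not\subseteq F_1$. The first condition says that $0$ is a simple root of the characteristic polynomial modulo $\ell$. It holds for all $\ell\mid m$ if and only if $\gcd(a_0,a_1)=1$.

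If the polynomial is irreducible, every nonzero rational vector is cyclic for $G$. It cannot lie in the proper invariant subspace $F_1$, so the second condition holds. If the polynomial is reducible, there is a proper invariant rational subspace $U\ne\{0\}$. Then $U\cap G^j\mathbb Z^d=G^j(U\cap\mathbb Z^d)$, whence $w(U)=\ln|\det G|_U|/\ln m<1$. So (4.10) fails for the lines in $U$. ∎

## Appendix A. A moment inequality for dependent sums

**Lemma A.1.** *Let $\psi=\check W$, where $W$ tiles. Assume Condition 1.3 with bounded $f$. For integers $u\ge1$, $n\ge2$ and $j$ with $m^j\le n$,*
$$\sum_\gamma\mathbb E|\hat\upsilon_{\psi,j,\gamma}-\upsilon_{\psi,j,\gamma}|^{2u}\le C\,m^j\big((\ln n)^{4N}/n\big)^u,$$
*where $C$ depends only on $u,N,c_0,c_1$ and a bound for $\|f\|_\infty$.*

*Proof.* Let $X_\gamma(\mathbf t)=\overline{\psi_{j,\gamma}(Z(\mathbf t))}-\upsilon_{\psi,j,\gamma}$ and $v_\gamma=\mathbb E|X_\gamma(\mathbf t)|^2$. Parseval's identity on $W$ gives $\sum_\gamma|\psi_{j,\gamma}|^2\equiv m^j$. Hence $\|X(\mathbf t)\|_{\ell^2}\le2m^{j/2}$ and $\sum_\gamma v_\gamma\le m^j$. Also $v_\gamma\le\|f\|_\infty$.

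Let $J$ be the part of $I_n$ in one residue class modulo $g=\lceil(\ln n)^2\rceil$. Expand $\sum_\gamma|\sum_{\mathbf t\in J}X_\gamma(\mathbf t)|^{2u}$ over the at most $n^{2u}$ tuples of sites.

For bounded Hilbert space valued variables with mixing coefficient $\alpha$, Dehling and Philipp (1982) prove
$$|\mathbb E\langle Y,Y'\rangle-\langle\mathbb EY,\mathbb EY'\rangle|\le C\alpha\|Y\|_\infty\|Y'\|_\infty.$$
Since $\ell^2$ is a Banach algebra under coordinatewise multiplication, this inequality lets us factor out the distinct sites of a tuple one at a time. Replacing the variables by independent copies thus changes the total expectation by at most $Cn^{2u}\alpha(g)m^{ju}\le Cm^j$.

For independent copies, Rosenthal's inequality gives the bound
$$C\sum_\gamma\big((nv_\gamma)^u+nm^{j(u-1)}v_\gamma\big)\le Cn^um^j.$$
Add the $g^N$ classes by Minkowski's inequality and divide by $n^{2u}$. ∎

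## Appendix B. The spatial decay of the wavelets

For a $\mathbb Z^d$-periodic set $Y$, let $[Y]_t$ be the $\ell^t$ norm of the Fourier coefficients of its indicator. Then $[G^{-1}Y]_t=[Y]_t$, and $[X+\mathbb Z^d]_t\le[X]_t$ if $X$ packs. The quantities $[\,\cdot\,]_t$ are translation invariant norms of the indicator functions and decrease with $t$. For $|X|<\infty$ we have $\|\check X\|_t\le[X]_t$.

Let $X$ have finite measure, and let $Y$ have finite measure or be periodic. Then
$$[X\cap Y]_t\le[X]_u[Y]_{u'}\qquad(1/u+1/u'=1+1/t),\tag{B.1}$$
$$[G^{-1}X]_t\le m^{1/t-1}[X]_t,\qquad[GX]_t\le m[X]_t,\tag{B.2}$$
$$[X]_t\le[X]_u^{u/t}\,|X|^{1-u/t}\qquad(u<t).\tag{B.3}$$

For periodic $Y$, (B.1) is Young's inequality on $\mathbb Z^d$. For $|Y|<\infty$, write $\check X*\check Y$ as an integral over $[0,1]^d$ of discrete convolutions. This proves (B.1) even with $\|\check Y\|_{u'}$ in place of $[Y]_{u'}$.

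Inequality (B.2) holds because $M^{-1}\mathbb Z^d$ consists of $m$ cosets of $\mathbb Z^d$, and $M\mathbb Z^d\subseteq\mathbb Z^d$. It gives $[X^\downarrow]_t\le C[X]_t/(t-1)$ for wandering $X$ and $1<t\le2$. Inequality (B.3) follows from $|\check X|\le|X|$. In particular, tame sets are closed under finite unions, intersections and differences.

**Lemma B.1.** *If a parallelepiped $E$ packs, then $[E]_t+[E^\downarrow]_t\le(C/(t-1))^C$ for $1<t\le2$, where $C$ depends only on $d$.*

*Proof.* In suitable linear coordinates $y_i$,
$$|\check E|=|E|\prod_i\Big|\frac{\sin\pi y_i}{\pi y_i}\Big|.$$
Since $E$ packs, $\sum_\gamma|\check E(x+\gamma)|^2=|E|$ for all $x$. So each unit cube in these coordinates contains at most $C/|E|$ points of any translate of $\mathbb Z^d$. Summation over the cubes gives $[E]_u\le C(u-1)^{-d}|E|^{1-1/u}$ for $1<u\le2$.

By M. Riesz's theorem, the indicator of a half-space is a Fourier multiplier on $L^u$ with norm at most $C/(u-1)$. Thus a simplex $\Delta\subseteq E$ satisfies $\|\check\Delta\|_u\le(C/(u-1))^{d+1}\|\check E\|_u$. Applying the stronger form of (B.1) to $E\cap\Delta$, with $u=u'$, we get
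$$[\Delta]_t\le(C/(t-1))^C|E|^{1-1/t}.$$

Each $G^{-i}E$ packs and has measure at most $2^{-i}$. The set $G^{-i}E\setminus\bigcup_{0\le i'<i}G^{-i'}E$ is a union of cells of an arrangement of $2d(i+1)$ hyperplanes. It therefore splits into at most $C(i+1)^C$ simplices. Sum the last estimate over these simplices and over $i$. ∎

Call a sequence of sets $(X_r)$ *moderate* if, for some $C$,
$$[X_r]_t\le\exp\big((Cr/(t-1))^C\big)\qquad\text{for all }r\text{ and }1<t\le2.$$
By the rules above, this property is preserved by periodization of sets which pack, by dilations $G^h$ with $|h|\le r^C$ (with $h\le0$ for periodic sets), and by passing from wandering $X_r$ to $X_r^\downarrow$.

It is also preserved by Boolean combinations of $k\le r^C$ such sets, provided the result lies in the union of those of finite measure. Indeed, the indicator of the result is a linear combination of indicators of intersections, each with a factor of finite measure, and the moduli of the coefficients sum to at most $4^k$. Apply (B.1) repeatedly, with $1-1/u=(1-1/t)/k$.

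**Lemma B.2.** *Let $(X_r)$ be a moderate sequence of sets of finite measure with $|X_{r+1}\triangle X_r|\le C\exp(-e^{c\sqrt r})$. Then $X_r$ converges in measure to a tame set.*

*Proof.* The sequences $X_{r+1}\setminus X_r$ and $X_r\setminus X_{r+1}$ are moderate. By (B.3) with $u=(1+t)/2$, their norms are at most $\exp(C_tr^C-c_te^{c\sqrt r})$, which is summable. ∎
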